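# A SHORT PROOF OF THE CHANG–CHO–ZHOU CONVERGENCE THEOREM FOR SEQUENCES OF HALPERN TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Chang, Cho and Zhou on Halpern-type sequences with Cesàro means in Banach spaces with a uniformly Gâteaux differentiable norm. As in their theorem, the sequence is assumed to be asymptotically regular and the associated implicit approximants are assumed to converge to a fixed point. The proof compares slopes of the norm along one fixed direction. It needs no duality mapping and no bound on the iterates. We also observe that their summability hypothesis forces the mapping to be nonexpansive, and we show that the same method covers asymptotically nonexpansive mappings whose Lipschitz constants approach 1 fast enough relative to the parameters.

*2020 Mathematics Subject Classification.* 47H09, 47J26.

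*Key words and phrases.* Halpern iteration, Cesàro mean, asymptotically nonexpansive mapping, uniformly Gâteaux differentiable norm.

---

In what follows, $E$ is a real Banach space, $D$ is a nonempty closed convex subset of $E$ and $x\in D$ is a given point. For a mapping $T:D\to D$, we write $F(T)$ for its fixed point set and $T^0$ for the identity. Convergence in $E$ always means convergence in norm.

**Definition 1.** Let $\{k_n\}_{n\ge0}\subset[1,\infty)$ with $k_n\to1$. Following [5], we call $T:D\to D$ *asymptotically nonexpansive with constants* $\{k_n\}$ if
$$\|T^nv-T^nw\|\le k_n\|v-w\|,\qquad\forall v,w\in D,\ n\ge0. \tag{1}$$
If every $k_n$ can be taken to be $1$, then $T$ is *nonexpansive*.

**Definition 2.** The space $E$ has a *uniformly Gâteaux differentiable norm* if, for every unit vector $w$, the quotient
$$\frac{\|v+tw\|-\|v\|}{t} \tag{2}$$
has a two-sided limit as $t\to0$, uniformly over the unit vectors $v$.

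Let $T$ be nonexpansive with $F(T)\ne\emptyset$. For $t\in(0,1)$, the contraction principle gives exactly one $w_t\in D$ with
$$w_t=(1-t)x+tTw_t. \tag{3}$$
Convergence of $w_t$ to a fixed point as $t\to1^-$ is due to Browder [1] in Hilbert spaces and to Reich [11] in uniformly smooth spaces.

In [6], Halpern introduced the explicit counterpart of (3),
$$x_{n+1}=\alpha_nx+(1-\alpha_n)Tx_n,\qquad \alpha_n\in[0,1]. \tag{4}$$
In [15], Wittmann proved its convergence in Hilbert spaces when $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. In [13], Shioji and Takahashi used Banach limits to carry this over to spaces with a uniformly Gâteaux differentiable norm, provided that $w_t$ converges. In [16], Xu gave an argument in uniformly smooth spaces which avoids Banach limits. Versions of (4) with Cesàro means were studied in [12] and [14].

In [2], Chang, Cho and Zhou considered the following sequences for an asymptotically nonexpansive mapping $T$:
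$$\begin{cases}x_0\in D,\\ x_{n+1}=\alpha_nx+(1-\alpha_n)A_ny_n,\\ y_n=\beta_nx_n+(1-\beta_n)A_nx_n,\qquad\forall n\ge0.\end{cases} \tag{5}$$
Here $\alpha_n,\beta_n\in[0,1]$, and we write
$$A_n=\frac1{n+1}\sum_{j=0}^nT^j,\qquad e_n=\frac1{n+1}\sum_{j=0}^nk_j. \tag{6}$$
In place of (3), they used points $z_m\in D$ satisfying
$$z_m=(1-d_m)x+d_mT^mz_m,\qquad d_m\in(0,1),\quad m\ge1. \tag{7}$$
Their main result [2, Theorem 6] assumes that the norm is uniformly Gâteaux differentiable, that
$$\sum_{n=0}^\infty(e_n-1)<\infty,\qquad\sum_{n=0}^\infty\alpha_n=\infty,\qquad z_m\to z\in F(T),\qquad\|x_n-Tx_n\|\to0,$$
and that
$$k_m^2-1\le(1-d_m)^2,\qquad d_m\to1. \tag{8}$$
Its conclusion is that $x_n\to z$ if and only if $\{y_n\}$ is bounded.

The proof in [2] follows the same scheme as Xu's, which is the simplest earlier route to such results that we know. (See [8] for a detailed analysis of that scheme, and [3] for a recent quantitative variant in Hilbert spaces.) With $J$ denoting the normalized duality mapping, it has three parts:

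(I) One bounds the iterates and expands squared norms by a subdifferential inequality, in order to estimate $\langle x-z_m,J(x_n-z_m)\rangle$.

(II) One invokes the norm-to-weak\* uniform continuity of $J$ on bounded sets to obtain $\limsup_n\langle x-z,J(x_n-z)\rangle\le0$.

(III) One applies a subdifferential inequality to $\|x_{n+1}-z\|^2$ and concludes by a lemma on perturbed recursive inequalities ([10], [16]).

Our aim is to prove the full theorem directly from Definitions 1 and 2. The idea is that (7) controls a forward slope of the norm in the direction $x-z$, while (5) calls for a backward slope, and convexity compares the two. No result from the literature is used in the proofs.

We need only three immediate properties of these slopes.

**Lemma 3.** *Fix $h\in E$ and put*
$$Q(v,t)=\frac{\|v+th\|-\|v\|}{t},\qquad v\in E,\ t\ne0.$$

(a) *$Q(v,t)$ is nondecreasing in $t\in\mathbb R\setminus\{0\}$.*

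(b) *$|Q(v,t)-Q(w,t)|\le2\|v-w\|/|t|$.*

(c) *If the norm is uniformly Gâteaux differentiable, then for every $\epsilon>0$ there is $\delta>0$ such that $Q(v,\delta)\le Q(v,-\delta)+\epsilon/2$ whenever $\|v\|\ge\epsilon$.*

*Proof.* Part (a) holds because $t\mapsto\|v+th\|$ is convex, and (b) is the triangle inequality. In (c) we may assume $h\ne0$. Then $Q(v,t)/\|h\|$ is the quotient (2) for the unit vectors $v/\|v\|$ and $h/\|h\|$ with the increment $t\|h\|/\|v\|$. For $\|v\|\ge\epsilon$, this increment has modulus at most $|t|\|h\|/\epsilon$. Hence $Q(v,\delta)$ and $Q(v,-\delta)$ tend to the same limit as $\delta\to0$, uniformly for $\|v\|\ge\epsilon$. $\square$

The next theorem contains [2, Theorem 6]. Condition (8) is not assumed, and both sides of the equivalence turn out to be true.

**Theorem 4.** *Suppose that $E$ has a uniformly Gâteaux differentiable norm and that $T:D\to D$ is asymptotically nonexpansive with $\sum_{n=0}^\infty(e_n-1)<\infty$. Let $\{x_n\}$ and $\{y_n\}$ be given by (5) with $\sum_{n=0}^\infty\alpha_n=\infty$, and let $\{z_m\}$ satisfy (7). If*
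$$z_m\to z\in F(T)\qquad\text{and}\qquad\|x_n-Tx_n\|\to0,$$
*then $x_n\to z$ and $y_n\to z$. In particular, $x_n\to z$ if and only if $\{y_n\}$ is bounded.*

*Proof.* For $n\ge j$ we have $e_n-1\ge(k_j-1)/(n+1)$. Since the harmonic series diverges, $k_j=1$ for every $j$. Thus $T$ is nonexpansive and $\|A_nv-z\|\le\|v-z\|$ on $D$. Put $h=x-z$. By (5), $\|y_n-z\|\le\|x_n-z\|$ and
$$\|x_{n+1}-z-\alpha_nh\|=(1-\alpha_n)\|A_ny_n-z\|\le(1-\alpha_n)\|x_n-z\|. \tag{9}$$

Fix $\epsilon>0$, and take $Q$ and $\delta$ from Lemma 3. With $s_m=(1-d_m)/d_m>0$, equation (7) reads $T^mz_m=z_m-s_m(x-z_m)$. Therefore
$$x_n-z_m+s_mh=(x_n-T^mx_n)+(T^mx_n-T^mz_m)+s_m(z_m-z). \tag{10}$$
The first term on the right has norm at most $m\|x_n-Tx_n\|$, by telescoping, and the second has norm at most $\|x_n-z_m\|$. Using Lemma 3 (b), then Lemma 3 (a), and then (10), we get
$$\begin{aligned}Q(x_n-z,-\delta)&\le Q(x_n-z_m,s_m)+\frac2\delta\|z_m-z\|\\&\le\frac m{s_m}\|x_n-Tx_n\|+\Big(1+\frac2\delta\Big)\|z_m-z\|.\end{aligned} \tag{11}$$
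Fix $m$ so that the last term is at most $\epsilon/4$. Since $\|x_n-Tx_n\|\to0$, there is $N$ such that
$$Q(x_n-z,-\delta)\le\epsilon/2,\qquad\forall n\ge N. \tag{12}$$

Let $n\ge N$ and suppose that $v=x_{n+1}-z$ has norm greater than $\epsilon$. By Lemma 3 (a), (c) and (12),
$$Q(v,-t)\le Q(v,\delta)\le\epsilon,\qquad\forall t>0.$$
Thus $\|v\|\le\|v-th\|+t\epsilon$ for all $t\ge0$. Taking $t=\alpha_n$ and using (9), we obtain
$$\|x_{n+1}-z\|\le(1-\alpha_n)\|x_n-z\|+\alpha_n\epsilon. \tag{13}$$
Hence $r_n=\max\{\|x_n-z\|-\epsilon,0\}$ satisfies $r_{n+1}\le(1-\alpha_n)r_n$. This inequality also holds when $\|v\|\le\epsilon$, because then $r_{n+1}=0$. It follows that
$$r_{n+1}\le r_N\exp\Big(-\sum_{j=N}^n\alpha_j\Big)\to0.$$
So $\limsup_n\|x_n-z\|\le\epsilon$ for every $\epsilon>0$. Therefore $x_n\to z$, and $\|y_n-z\|\le\|x_n-z\|$ gives $y_n\to z$. $\square$

**Remark 5.** As the first lines of the proof show, the hypothesis $\sum(e_n-1)<\infty$ of [2] admits only nonexpansive mappings. The method does not depend on this. The next theorem uses parameter conditions which can be met for any constants $k_n\to1$.

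**Theorem 6.** *Theorem 4 remains true if, with all its other hypotheses kept, the condition $\sum(e_n-1)<\infty$ is replaced by*
$$e_n^2\le1+\theta\alpha_n\quad\text{for all large }n,\qquad\frac{k_m-1}{1-d_m}\to0, \tag{14}$$
*where $\theta\in[0,1)$ is a constant.*

*Proof.* Put $c=1-\theta$, and keep the notation $h$, $Q$, $s_m$. Now $\|A_nv-z\|\le e_n\|v-z\|$ on $D$, and so $\|y_n-z\|\le e_n\|x_n-z\|$. For large $n$, we have in place of (9)
$$\|x_{n+1}-z-\alpha_nh\|\le(1-\alpha_n)e_n^2\|x_n-z\|\le(1-c\alpha_n)\|x_n-z\|. \tag{15}$$
For these $n$, it follows that $\|x_{n+1}-z\|\le\max\{\|x_n-z\|,\|h\|/c\}$. Hence $M=\sup_{n,m}\|x_n-z_m\|$ is finite, as is $K=\sup_jk_j$.

Fix $\epsilon>0$ and take $\delta$ from Lemma 3 (c). The first two terms on the right of (10) have norms at most $mK\|x_n-Tx_n\|$ and $\|x_n-z_m\|+M(k_m-1)$, respectively. Thus (11) becomes
$$Q(x_n-z,-\delta)\le\frac{mK}{s_m}\|x_n-Tx_n\|+M\frac{k_m-1}{s_m}+\Big(1+\frac2\delta\Big)\|z_m-z\|.$$
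Since $s_m\ge1-d_m$, the last two terms tend to $0$ as $m\to\infty$. So (12) holds again for some $N$. The derivation of (13), with (15) in place of (9), gives
$$\|x_{n+1}-z\|\le(1-c\alpha_n)\|x_n-z\|+\alpha_n\epsilon$$
for all large $n$ with $\|x_{n+1}-z\|>\epsilon$. As $\epsilon/c\ge\epsilon$, the numbers $r_n=\max\{\|x_n-z\|-\epsilon/c,0\}$ satisfy $r_{n+1}\le(1-c\alpha_n)r_n$ for all large $n$, and hence tend to $0$. Since $\epsilon$ is arbitrary, $x_n\to z$. Finally, $\|y_n-z\|\le K\|x_n-z\|\to0$. $\square$

We close with the version for the path (3), which is [2, Theorem 9].

**Theorem 7.** *Suppose that $E$ has a uniformly Gâteaux differentiable norm and that $T:D\to D$ is nonexpansive. Let $\{x_n\}$ be given by (5) with $\sum_{n=0}^\infty\alpha_n=\infty$. If $w_t\to z\in F(T)$ as $t\to1^-$ and $\|x_n-Tx_n\|\to0$, then $x_n\to z$.*

*Proof.* Take $d_m=m/(m+1)$ and $z_m=w_{d_m}$. Then $z_m\to z$, and (10) holds with $T$ in place of $T^m$. So (9) and (11) are still valid, and the rest of the proof of Theorem 4 is unchanged. $\square$

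**Remark 8.** The case $\beta_n=1$ of Theorem 4 gives [2, Theorem 8]. Thus all three convergence theorems of [2] are recovered. As in [2], the convergence of the implicit approximants and the condition $\|x_n-Tx_n\|\to0$ are hypotheses throughout.

**Remark 9.** The second condition in (14) follows from (8). The first holds for any $\{k_n\}$, with $\theta=1/2$, if
$$\alpha_n=\min\Big\{1,\ 2(e_n^2-1)+\frac1{n+1}\Big\},$$
and this choice also satisfies $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Conditions tying the parameters to the Lipschitz constants appear earlier in Lim and Xu [9] and in Shioji and Takahashi [14].

**Remark 10.** The plan of comparing $x_n$ with one fixed implicit approximant and then letting $n\to\infty$ comes from [13], [16] and [2]. The link between norm inequalities along a line and the duality mapping is classical; see Kato [7] and Giles [4]. Our final estimate of $r_n$ is the unperturbed case of the lemmas in [10] and [16].

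The simplification comes from working with finite slopes of the unsquared norm throughout. Part (I) reduces to the triangle inequality applied to (10), with no bound on the iterates. The continuity theorem in (II) gives way to Lemma 3 (b) and (c), which are the triangle inequality and a rescaling of Definition 2. Part (III) reduces to $r_{n+1}\le(1-\alpha_n)r_n$.
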